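# Near-Tight Computational Complexity of Bayesian Dynamic Programming with Double-layered CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian dynamic programming (Bayesian DP) alternates Dirichlet posterior updates with warm-started value iteration. For an inner CVaR at level $\alpha_1$ and an outer CVaR at level $\alpha_2$, Han, He and Liu (2025) obtain an iteration bound of order $H^4/\theta$, where $H=(1-\gamma)^{-1}$ and $\theta$ is the tolerance. They ask whether an extra factor $H$ in their perturbation bound is necessary. We show that, averaged along a trajectory and up to logarithms, the correct factor is $\Lambda=(1-\gamma\alpha_1)/(1-\gamma)$.

With $S$ states, $A$ actions and exact Bellman evaluations, the algorithm spends $\widetilde{\mathcal O}(SAH(H/\theta+S))$ iterations in its active stages, in expectation. For $\gamma\ge0.99$ and small $\theta$, we construct a model and a prior on which the on-policy algorithm, run without early termination, spends $\widetilde\Omega(SA\Lambda H/\theta)$. On the same data, every method that tracks the posterior optimal value to accuracy $2\theta H$ must change its output $\widetilde\Omega(SA\Lambda/\theta)$ times. A rule for skipping stages attains both lower bounds up to logarithms when $\theta\le\min\{\alpha_1/(2H),\Lambda/S\}$. The main tool is a perturbation bound in terms of the statistical depth of the new observation.

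**Keywords**: Bayesian dynamic programming, risk-sensitive reinforcement learning, conditional value-at-risk, value iteration, lower bounds.

## 1 Introduction

An agent that learns from streaming data must keep its plan consistent with a changing posterior. Han, He and Liu (2025), henceforth HHL, study this task with two risk measures: an inner one for the random next state and an outer one for the unknown transition kernel. Their algorithm runs value iteration at the end of each stage, starting from the previous solution. Its cost depends on how far new data move that solution.

HHL bound this movement by a quantity of order $H^2/n$, where $n$ is the smallest total Dirichlet weight of a state–action pair (their Proposition 3). The values themselves are only of order $H$. They associate the extra factor with the double-layered CVaR, and leave open whether it can be removed without making more stages active (their Section 4.3.2).

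A heuristic example suggests the answer. A state costs $1$ per step, loops with probability $p$, and otherwise exits to a cost-free state. Under an inner $\mathrm{CVaR}_{\alpha_1}$ its value is $1/(1-\gamma\min\{1,p/\alpha_1\})$. At $p=\gamma\alpha_1$, one observed exit moves the estimated value by order $H^2/n$, whatever $\alpha_1$ is. The risk level determines how often this happens, since exits have probability $1-\gamma\alpha_1$. The average movement is thus of order $\Lambda H/n$, where
$$
\Lambda=\frac{1-\gamma\alpha_1}{1-\gamma}\in[1,H].
$$

We make three contributions. First, we show that this example is essentially the worst one, with an outer CVaR costing only a logarithm (Theorem 1 and Corollary 1). Second, we remove two powers of $H$ from the iteration bound for the unmodified algorithm, and reduce the bound further by skipping stages (Theorems 2 and 3). Third, we prove lower bounds on data that the algorithm itself generates (Theorem 4). Table 1 collects the rates.

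| | HHL, Theorem 6 | Unmodified | With skipping | Lower bound |
|---|---|---|---|---|
| Active stages | $SH^3/(\mu_{\min}\theta)$ | $SAH^2/\theta$ | $SA\Lambda/\theta$ | $SA\Lambda/\theta$ |
| Iterations in them | $SH^4/(\mu_{\min}\theta)$ | $SAH^2/\theta$ | $SA\Lambda H/\theta$ | $SA\Lambda H/\theta$ |

*Table 1: Rates up to logarithms, for $\gamma\ge0.99$, small $\theta$ and $S\le\Lambda/\theta$. Here $\mu_{\min}\le1/(SA)$ is the coverage constant of HHL. Their rates suppress a factor $1/(\alpha_1\alpha_2)$ and also count inactive stages; see Section 4.1. For $A>2$, the lower bound uses a prior that depends on $\theta$.*

The extra factor can therefore be removed when $1-\alpha_1=\mathcal O(1-\gamma)$. It is necessary for every fixed $\alpha_1<1$, even when the outer measure is the expectation.

### 1.1 Literature

The model combines the recursive risk measures of Ruszczyński (2010) with the Bayesian risk formulation of Lin et al. (2022) and Wang and Zhou (2023). Deng et al. (2025) prove sample complexity lower bounds for iterated CVaR. We borrow their device of placing a transition probability just below the CVaR level. Theorem 6 of HHL is the only earlier global iteration bound for the present algorithm that we know of, and we know of no lower bound.

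Risk-neutral values are stable, uniformly in the horizon, under small *relative* changes of each transition probability (Solan, 2003; Zhang et al., 2022). Theorem 1 is in this spirit. It treats two nonlinear risk layers, and it allows a large relative change in an individual probability. It uses the one-dimensional depth of Tukey (1975) and the gamma coupling that HHL also use.

Updating a fixed point under randomly arriving data has been analyzed for PageRank by Bahmani et al. (2010) and Zhang et al. (2016). The latter charge the work to newly created residuals, as we do in Theorem 2. Strehl et al. (2006) study incremental planning in risk-neutral learning. Papadimitriou and Peng (2023) prove conditional hardness for adversarial model changes, and use lazy updates when actions are inserted. Li and Xie (2021) and Musavi et al. (2026) consider time-varying models. Doubling schedules (Jaksch et al., 2010) replan far less often, but do not keep the solution within a prescribed tolerance of the current one.

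## 2 Preliminaries and Problem Formulation

**MDP.** The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. Costs $c(s,a,s')$ lie in $[0,1]$, and the true kernel is $\bar q$. We assume $\gamma\in[1/2,1)$ and $\theta,\alpha_1,\alpha_2\in(0,1]$, and write
$$
\ell=\ln(8H/\alpha_2),\qquad \kappa=\ln(1+2H/\theta).
$$
A *table* is an element of $[0,H]^{\mathcal S}$. Norms are supremum norms, $|v|$ is taken coordinatewise, and $C$ denotes absolute constants. The notation $\widetilde{\mathcal O},\widetilde\Omega$ hides logarithms of the parameters and of the number of observations.

**Inner and Outer Risk Measures.** We use the dual form
$$
\mathrm{CVaR}_\alpha(X)=\max\{\mathbb E[\mu X]:0\le\mu\le1/\alpha,\ \mathbb E\mu=1\}.
$$
For $v\in\mathbb R^{\mathcal S}$ and a probability vector $p$, the inner risk $\sigma(v,p)$ is the maximum of $Pv=\sum_iP(i)v(i)$ over probability vectors $P\le p/\alpha_1$. For a positive weight vector $x$, let
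$$
F_x(v)=\mathrm{CVaR}_{\alpha_2}\big(\sigma(v,p)\big),\qquad p\sim\mathrm{Dirichlet}(x).
$$
This functional is monotone and positively homogeneous, and it commutes with adding constants.

**Posterior and Bellman Operator.** A posterior $w$ consists of one positive weight vector $w_{s,a}$, called a *row*, for each pair. Observing $(s,a,j)$ adds the unit vector $e_j$ to that row. Set
$$
Q_wV(s,a)=F_{w_{s,a}}\big(c(s,a,\cdot)+\gamma V\big),\qquad \mathcal J_wV(s)=\min_aQ_wV(s,a).
$$
The operator $\mathcal J_w$ is a monotone $\gamma$-contraction that maps tables to tables. Its fixed point is $V_w^*$. As in the iteration counts of HHL, we evaluate $\mathcal J_w$ exactly.

**Bayesian DP.** The algorithm starts from a prior $w_0$ and a table $V_{(0)}$. Stage $u$ collects observations and forms the posterior $w_u$. It then iterates $V^k=\mathcal J_{w_u}V^{k-1}$ from $V^0=V_{(u-1)}$, stops at the first $k=k_u\ge1$ with $\|V^k-V^{k-1}\|<\theta$, and sets $V_{(u)}=V^{k_u}$. The next policy is $\varepsilon$-greedy for $Q_{w_u}V^{k_u-1}$. By contraction, both $V^{k_u-1}$ and $V^{k_u}$ are within $\theta H$ of $V^*_{w_u}$.

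A stage is *active* if $k_u\ge2$. Let $W_T=\sum(k_u-1)$, summed over the stages completed within $T$ observations. These stages include at most $W_T$ active ones, which use at most $2W_T$ iterations.

**Sweeps.** In the schedule of HHL, a sweep begins with all pairs unmarked. A step that uses an unmarked pair marks it and ends the stage. The sweep ends when all pairs are marked. The *termination rule* halts the algorithm after a sweep with no active stage.

## 3 Posterior Perturbation Analysis

### 3.1 One Observation

Fix a posterior $w$, a table $U$ and an observation $(s,a,j)$. With $v=c(s,a,\cdot)+\gamma U$, let
$$
D^+=\{i:v(i)\ge v(j)\},\qquad D^-=\{i:v(i)\le v(j)\}.
$$
The *depth* of the observation relative to $U$ is
$$
R=\min\{w_{s,a}(D^+),\,w_{s,a}(D^-)\}.
$$
An observation is deep if the row already has much weight on both sides of it. Lemma 1 describes its effect on one Bellman evaluation. All proofs are in Appendix A.

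**Lemma 1.** *Let $x'=x+e_j$, and let $D^\pm\subset\mathcal S$ be any sets with $x(D^\pm)\ge R>0$.*

1. *If $v$ is a table with $v\ge v(j)$ on $D^+$ and $v\le v(j)$ on $D^-$, then $|F_{x'}(v)-F_x(v)|\le2H\ell/R$.*
2. *Suppose that $\|v\|\le2H$, that $v\ge v(j)-4\alpha_1$ on $D^+$, and that $v\le v(j)+4\alpha_1$ on $D^-$. If $\lambda=2\Lambda\ell/R\le1/2$, then*
$$
F_{x'}(v)\le F_x(v+\lambda|v|)+6\lambda,\qquad F_x(v)\le F_{x'}(v+\lambda|v|)+6\lambda.
$$

Part 2 makes most of the error multiplicative. A slight rescaling of the value function absorbs that part, so it is not amplified by the horizon.

**Theorem 1 (Perturbation bound).** *Let $w'$ be obtained from $w$ by one observation, of depth $R$ relative to a table $U$ with $\|U-V_w^*\|\le\alpha_1$. Then*
$$
\|V^*_{w'}-V^*_w\|\le\frac{16\,\ell\,\Lambda H}{R}.
$$

**Proposition 1 (Sharpness).** *Let $\gamma\ge0.99$ and $\alpha_1,\alpha_2\in(0,1]$. There is a model with $S=12$ and $A=2$ such that, for every sufficiently large $n$, some posterior whose rows all have weight $n$ and some observation satisfy*
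$$
\|V^*_{w'}-V^*_w\|\ge\frac{H^2}{40n}\ge\frac{\Lambda H}{80R}.
$$

Thus Theorem 1 is sharp up to the factor $\ell$. Moreover, a bound that decays with the row weight alone, as in HHL, must keep $H^2$ at all risk levels. In the risk-neutral case this is the familiar tightness of the simulation lemma.

### 3.2 A Trajectory of Observations

Shallow observations are rare, even when the ordering of states depends on the data.

**Lemma 2.** *Let the observations come from $\bar q$, with actions chosen adaptively in any way. Let $R_t$ be the depth of observation $t$, under the posterior just before it, relative to any table determined by the past. For every prior and every $K\ge1$,*
$$
\mathbb E\sum_{t\le T}\min\{1,K/R_t\}\le C\,SA\,(K+S)\ln^2(eT).
$$

Apply Theorem 1 with $U=V_w^*$, and note that the value never moves by more than $H$. Lemma 2 then gives the following.

**Corollary 1 (Total movement).** *If $V_t^*$ is the posterior optimal value after $t$ observations, then*
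$$
\mathbb E\sum_{t\le T}\|V_t^*-V_{t-1}^*\|\le C\,SA\,H(\ell\Lambda+S)\ln^2(eT).
$$

## 4 Computational Complexity

### 4.1 Upper Bounds

**Theorem 2 (Global iteration bound).** *For every prior, every adaptive choice of actions and every stage schedule,*
$$
\mathbb EW_T\le C\kappa\,SA\,H\Big(\frac{\ell H}{\theta}+S\Big)\ln^2(eT).
$$

The bound needs no coverage assumption and does not involve $\alpha_1$. Coverage only controls the time of termination.

**Corollary 2.** *Use the sweep schedule, and suppose that each sweep has expected length at most $\tau$. With probability at least $1-\delta$, the termination rule halts the algorithm with*
$$
\sum_u(k_u-1)=\widetilde{\mathcal O}\big(\delta^{-1}SAH(H/\theta+S)\big),
$$
*where $\tau$ enters only through logarithms.*

Each inactive stage costs one iteration. Every sweep has $SA$ stages, and every sweep but the last has an active one. Counting the inactive stages therefore multiplies the bound by $\mathcal O(SA)$ at most, and its dependence on $H$ and $\theta$ remains $H^2/\theta$.

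Theorem 1 suggests a *skipping rule*. Run value iteration once on the prior, and set a counter to zero. For each observation, add $16\ell\Lambda/R_t$ to the counter, with the depth taken relative to the current table. At the end of a stage, run value iteration and reset the counter if it exceeds $\theta$. Otherwise keep the table. Under this rule we call a stage active if value iteration is run; the other stages use no iterations.

**Theorem 3 (Complexity with skipping).** *Let $\theta\le\alpha_1/(2H)$. For every prior, every adaptive choice of actions and every stage schedule, the skipping rule ends each stage $u$ with a table within $2\theta H$ of $V^*_{w_u}$. The expected number of active stages within $T$ observations is at most*
$$
C\,SA\Big(\frac{\ell\Lambda}{\theta}+S\Big)\ln^2(eT),
$$
*and each run of value iteration uses at most $1+\kappa H$ iterations.*

### 4.2 Lower Bounds

Let $S=2m\ge12$, $A\ge2$ and $\varrho=1-\gamma\alpha_1=\Lambda/H$. The model has *rest* states $h_1,\dots,h_m$ and *risky* states $g_1,\dots,g_m$, and it starts at $h_1$.

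- At $h_i$, one action *stays* at cost $0$. Each of the other $A-1$ actions *departs*, at cost $1$, to a uniformly random risky state.
- At $g_i$, every action costs $1$. The state *loops* with probability $\gamma\alpha_1$ and *exits* to $h_i$ with probability $\varrho$.

All policies, including the initial one, are $\frac12$-greedy. Given any history, each pair is then used three steps later with probability at least $\varrho^2/(8SA^2)$. Hence the irreducibility and coverage assumptions of HHL hold. Their requirement of positive costs is met by replacing $c$ with $(1+c)/2$ and each table $V$ with $(H+V)/2$, which halves all residuals.

Let $q_0$ agree with $\bar q$, except that its loop probability is $\alpha_1(1-2/H)$, with the remainder on the exit. The prior gives successor $j$ in row $(s,a)$ the weight $1/S+n_*q_0(j|s,a)$. Put $n_0=H/(10^4\theta)$. We consider two cases.

- **(P1)** $A=2$ and $n_*=0$. This is the uninformative prior used in the experiments of HHL.
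- **(P2)** $A\ge2$ and $n_*=n_0$.

**Theorem 4 (Lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\gamma\ge0.99$, let $\iota=\ln(SAH/(\alpha_1\alpha_2\theta))$, and suppose that*
$$
\theta\,\iota^2\le c_0\,\alpha_1^2\Lambda/H^2.\tag{1}
$$
*Run Bayesian DP on this model under (P1) or (P2), from any table, with the sweep schedule and without the termination rule. With probability at least $0.9$, the first $SAH^2/\theta$ observations contain at least*
$$
\frac{c_0\,SA\,\Lambda}{\theta\ln(SA)}
$$
*stages $u$ with both of the following properties.*

1. *$k_u-1\ge H/2$ and $\|V^*_{w_u}-V^*_{w_{u-1}}\|\ge12\theta H$.*
2. *If tables $U$ and $U'$ are within $2\theta H$ of $V^*_{w_{u-1}}$ and $V^*_{w_u}$ respectively, then $U'\ne U$. If also $U'=\mathcal J_{w_u}^kU$, then $k\ge H/4$.*

*Under (P2), if $SA\ge C_0\ln(\Lambda/\theta)$, the same conclusion holds with the termination rule in force.*

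Suppose that (1) holds and $S\le\Lambda/\theta$. For fixed $\alpha_1<1$ we have $\Lambda\ge(1-\alpha_1)H$, so Theorem 2 is tight up to logarithms. For all $\alpha_1$, Theorem 3 is optimal up to logarithms in two senses. No method with the same accuracy on the same data changes its table less often. No such method based on value iteration uses fewer iterations, whatever its stopping rule.

The iteration lower bound does not cover other solvers, such as policy iteration. For the unmodified algorithm, we have not determined the number of active stages, or the iteration count when $\alpha_1$ tends to $1$ with $\gamma$.

## A Proofs

We use two standard representations. First, let $\Phi(t)=(t-1+\alpha_1)^+/\alpha_1$ and $t_y=p(\{v\le y\})$. Then
$$
\sigma(v,p)=\int_0^\infty\big(1-\Phi(t_y)\big)\,\mathrm dy-\int_{-\infty}^0\Phi(t_y)\,\mathrm dy.\tag{2}
$$
For $\lambda\in[0,1]$, replacing $v$ by $v+\lambda|v|$ multiplies the two integrals by $1+\lambda$ and $1-\lambda$ respectively.

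Second, take independent $G_i\sim\mathrm{Gamma}(x(i),1)$ and $Y\sim\mathrm{Exp}(1)$, and write $G(D)=\sum_{i\in D}G_i$. Set
$$
p=\frac{G}{G(\mathcal S)},\qquad B=\frac{Y}{G(\mathcal S)+Y},\qquad p'=(1-B)p+Be_j.\tag{3}
$$
Then $p$ and $p'$ are Dirichlet with parameters $x$ and $x+e_j$. We write $t'_y=p'(\{v\le y\})$.

### Proof of Lemma 1

Let $Z=\max_\pm\ln(1+Y/G(D^\pm))$ and $z=\ell/R$. Note that $B\le Z$. Since $\mathbb P(Y>rG(D))=(1+r)^{-x(D)}$, we have $\mathbb P(Z>r)\le2e^{-Rr}$. Hence
$$
\mathrm{CVaR}_{\alpha_2}\big(8H(Z-z)^+\big)\le\frac{8H}{\alpha_2}\cdot\frac{2e^{-\ell}}R=\frac2R.\tag{4}
$$

Put $\omega=0$ in part 1 and $\omega=4\alpha_1$ in part 2. If $y>v(j)+\omega$, the set $\{v\le y\}$ contains $j$ and $D^-$. If $y<v(j)-\omega$, its complement contains $j$ and $D^+$. In both cases, either $t_y=t_y'\in\{0,1\}$, or the log-odds of $t_y$ and $t'_y$ differ by at most $Z$.

The derivative of $\Phi$ with respect to the log-odds is $t(1-t)\Phi'(t)$. By convexity, this is at most $t(1-\Phi(t))$. Also,
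$$
t\le\alpha_1\Phi(t)+1-\alpha_1\le\Lambda\big(\Phi(t)+1/H\big).
$$
As functions of the log-odds, $\Phi$ and $\ln(1-\Phi)$ are therefore $1$-Lipschitz, and $\ln(\Phi+1/H)$ is $\Lambda$-Lipschitz.

For part 1, (2) gives $|\sigma(v,p')-\sigma(v,p)|\le HZ\le Hz+H(Z-z)^+$. The claim follows from (4) and the subadditivity of CVaR.

For part 2, we have $\Lambda z=\lambda/2\le1/4$. When $|y-v(j)|>\omega$, move from $t_y$ to $t'_y$ in two steps, of log-odds lengths at most $z$ and $(Z-z)^+$. Apply the logarithmic bounds to the first step and the bound on $\Phi$ to the second. Since $e^z\le1+\lambda$ and $e^{-\Lambda z}\ge1-\lambda/2$, this gives
$$
\begin{aligned}
1-\Phi(t'_y)&\le(1+\lambda)\big(1-\Phi(t_y)\big)+(Z-z)^+,\\
\Phi(t'_y)&\ge(1-\lambda)\Phi(t_y)-\frac{\lambda}{2H}-(Z-z)^+.
\end{aligned}
$$
The remaining $y$ form an interval of length $8\alpha_1$, on which $|\Phi(t'_y)-\Phi(t_y)|\le B/\alpha_1$. They contribute an error of at most $8Z\le4\lambda+8(Z-z)^+$. Integrating over $[-2H,2H]$ and using $H\ge2$, we get
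$$
\sigma(v,p')\le\sigma(v+\lambda|v|,p)+5\lambda+8H(Z-z)^+.
$$
Now apply the outer CVaR, (4), and $2/R\le\lambda$. The argument is symmetric in $p$ and $p'$. ∎

### Proof of Theorem 1

Let the observation be $(s,a,j)$. Put $V=V_w^*$, $z=V(s)$, $\lambda=2\Lambda\ell/R$ and $K=8\lambda H$. We may assume $\lambda\le1/2$, since otherwise $K>H$. Define
$$
\overline V=V-2\lambda|V-z|+K,\qquad \underline V=V+2\lambda|V-z|-K.
$$
We claim that $Q_{w'}\overline V(s',a')\le\overline V(s')$ whenever $a'$ is optimal at $s'$ under $w$, and that $Q_{w'}\underline V(s',a')\ge\underline V(s')$ for all pairs. These imply $\mathcal J_{w'}\overline V\le\overline V$ and $\mathcal J_{w'}\underline V\ge\underline V$. Monotonicity then gives $V-K\le\underline V\le V^*_{w'}\le\overline V\le V+K$, as required.

*Unchanged rows.* For $r=\pm2\lambda$, let $V_r=(1+r)V-rz$. Then $\overline V=\min_rV_r+K$ and $\underline V=\max_rV_r-K$. We have
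$$
c+\gamma V_r=(1+r)(c+\gamma V)-rz+r\big((1-\gamma)z-c\big),\qquad|(1-\gamma)z-c|\le1.
$$
Since $1+r\ge0$, it follows that $Q_wV_r$ is within $2\lambda$ of $(1+r)Q_wV-rz$. For an optimal action, this yields
$$
Q_w\overline V(s',a')\le\min_rV_r(s')+2\lambda+\gamma K\le\overline V(s').
$$
For any action, it yields $Q_w\underline V(s',a')\ge\max_rV_r(s')-2\lambda-\gamma K\ge\underline V(s')$.

*The changed row.* Let $x,x'$ be the old and new rows, and let $v=c(s,a,\cdot)+\gamma V-z$. Then $\|v\|\le H$ and $F_x(v)\ge0$, with equality if $a$ is optimal. Put $v_-=v-2\lambda|v|$. From $\gamma|V-z|\ge|v|-1$ we obtain
$$
c+\gamma\overline V-\overline V(s)\le v_--6\lambda,\qquad c+\gamma\underline V-\underline V(s)\ge v+\lambda|v|+6\lambda.
$$
Because $\|U-V\|\le\alpha_1$, we have $v\ge v(j)-2\alpha_1$ on $D^+$ and $v\le v(j)+2\alpha_1$ on $D^-$. The map $y\mapsto y-2\lambda|y|$ is nondecreasing and $2$-Lipschitz, so Lemma 1(2) applies to both $v$ and $v_-$. Finally, $\lambda\le1/2$ implies $v_-+\lambda|v_-|\le v$. Therefore
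$$
F_{x'}(v_-)-6\lambda\le F_x(v)\le F_{x'}(v+\lambda|v|)+6\lambda,
$$
which proves both claims for this row. ∎

### Proof of Lemma 2

Generate the successors of each pair from its own i.i.d. sequence. Fix a pair, and let $N_n(D)$ count the members of $D$ among its first $n$ successors. Put
$$
Z_n=\max_{D\subset\mathcal S}\big\{n\bar q(D|s,a)/2-N_n(D)\big\}\ge0.
$$
Since $\mathbb Ee^{-N_n(D)}\le e^{-n\bar q(D|s,a)/2}$, we have $\mathbb Ee^{Z_n}\le2^S$, and so $\mathbb EZ_n\le S$.

Let $r\ge1$, and consider visit $n+1$ to the pair. The successors $j$ whose set $D^+$ has weight at most $r$ all lie in the set $D^+$ of the lowest among them. Together they have therefore been observed at most $r$ times. Their probability under $\bar q$ is thus at most $2(r+Z_n)/n$. The same holds for $D^-$, and both sets are determined before the successor is drawn. Summing over $n$ and over pairs gives
$$
\mathbb E\,\#\{t\le T:R_t\le r\}\le5SA(r+S)\ln(eT).
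$$
With $I=\lceil\log_2T\rceil$, the lemma now follows from
$$
\min\{1,K/R\}\le2^{-I}+\sum_{i=0}^I2^{1-i}\,\mathbf 1\{R\le2^iK\}.\qquad∎
$$

### Proof of Theorem 2 and Corollary 2

Let $r=\|V^1-V^0\|$ be the first residual of a stage. If $k_u\ge2$, contraction gives $\gamma^{k_u-2}r\ge\theta$, so
$$
k_u-1\le H\ln\big(r/(\gamma\theta)\big)\le\kappa H.\tag{5}
$$
This covers $u=1$. For $u\ge2$, let $U=V_{(u-1)}$ and $\eta=\|\mathcal J_{w_u}U-\mathcal J_{w_{u-1}}U\|\le H$. The previous stopping test gives $r\le\gamma\theta+\eta$. Lemma 1(1) gives $\eta\le\sum_t2H\ell/R_t$, summed over the stage, with depths relative to $U$. Hence
$$
k_u-1\le H\ln(1+2\eta/\theta)\le\kappa H\sum_t\min\Big\{1,\frac{4H\ell}{\theta R_t}\Big\}.
$$
Summing over stages and applying Lemma 2 proves the theorem.

For the corollary, continue the process past termination, and let $M(T)$ be the bound of the theorem. Choose the least positive integer $L$ with $L>2M(T)/\delta$, where $T=\lceil2L\tau/\delta\rceil$. Since $M(T)$ grows like $\ln^2T$, this $L$ has the stated order. By Markov's inequality, with probability at least $1-\delta$ the first $L$ sweeps finish by time $T$ and $W_T<L$. One of those sweeps then has no active stage. ∎

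### Proof of Theorem 3

After a run of value iteration, the table is within $\theta H$ of the current fixed point. We claim that, while the counter $\zeta$ is at most $\theta$, this distance is at most $\theta H+\zeta H$. Indeed, that quantity is at most $2\theta H\le\alpha_1$, so Theorem 1 applies to the next observation and the claim follows by induction.

Between consecutive runs, $\sum_t\min\{1,16\ell\Lambda/(\theta R_t)\}\ge1$. Lemma 2 bounds the number of runs, and (5) bounds their lengths. ∎

### Auxiliary results for the lower bound

Put $b=\alpha_1/(100H)$ and $n_1=\lceil C_1\iota/b^2\rceil$, where $C_1$ is a large absolute constant. A row $x$ with $N$ observations has weight $n=n_*+N+1$. Call a posterior *regular* if

- every row has $n_*+N\ge n_1$, and
- in every risky row, the number of observed loops is within $b(n_*+N)/4$ of $\gamma\alpha_1N$.

Write $g=g_i$ and $h=h_i$. For a row at $g$, let $\psi=1+n_*/(n_*+N)\in[1,2]$. Under a regular posterior, $x(g)/n$ and $1-x(h)/n$ are both within $b/2$ of $\alpha_1(1-\psi/H)$. For the stay row at $h$, we have $x(h)/n\ge1-b/2$.

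Call a draw $p$ from either kind of row *typical* if $p(g)$ and $p(h)$ are within $b/2$ of their means. A Beta variable whose parameters sum to $n$ deviates from its mean by more than $r$ with probability at most $2e^{-2(n+1)r^2}$ (Marchal and Arbel, 2017). An atypical draw thus has probability at most $4e^{-nb^2/2}\le\alpha_2n^{-3}$. It has mass at most $n^{-3}$ under every density $\mu$ of the outer CVaR, and $n\ge10^4H^2$.

A typical draw from a stay row has $p(h)\ge1-b$. A typical draw from a risky row satisfies
$$
\Big|\frac{p(g)}{\alpha_1}-1+\frac\psi H\Big|\le\frac{0.01}H,\qquad p(h)>1-\alpha_1,\qquad\frac{p(\mathcal S\setminus\{g,h\})}{\alpha_1}\le\frac{0.02}H.\tag{6}
$$
Let $\mathcal R$ be the set of tables with $V(h_i)\le0.05H$ and $V(g_i)\ge0.3H$ for all $i$.

**Lemma 3.** *Let $w$ be regular.*

1. *$\mathcal J_w$ maps $\mathcal R$ into itself, and $\mathcal R$ contains every table within $0.03H$ of $V_w^*$.*
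2. *The map $V\mapsto\mathcal J_wV-V$ is $(6/H)$-Lipschitz on $\mathcal R$.*
3. *Under (P2), suppose that some action at $g$ has at most $n_0$ observations. Then every action that is greedy at $g$ for some $V\in\mathcal R$ has fewer than $9n_0$.*

*Proof.* (1) For every table $V$, a stay row has $F_x(V)\le V(h)+0.02$. By (2) and (6), a risky row has $F_x(V)\ge(1-2.02/H)V(g)$. Hence
$$
\mathcal J_wV(h)\le\gamma V(h)+0.02,\qquad\mathcal J_wV(g)\ge1+(1-3.02/H)V(g).
$$
These inequalities give the invariance of $\mathcal R$, as well as $V^*_w(h)\le0.02H$ and $V_w^*(g)\ge0.33H$.

(2) Let $V,V'\in\mathcal R$ and $\Delta=V-V'$. Since CVaR dominates the mean, a departure has $Q$-value at least $1+0.3H\gamma(1-1/n)>0.05H$. So staying is optimal at rest states, and we need only consider stay rows and risky rows.

Let $p$ be typical and let $P$ attain $\sigma(V,p)$. In a stay row, $P(h)\ge1-0.01/H$. In a risky row, $p(h)>1-\alpha_1$ forces $P(h)>0$. As $V(g)>V(h)$, maximality then forces $P(g)=p(g)/\alpha_1$. In both cases $P$ puts mass at least $1-2.01/H$ on the current state $s$. Consequently
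$$
\sigma(V,p)-\sigma(V',p)\le P\Delta\le\Delta(s)+4.02\|\Delta\|/H.
$$
For atypical $p$, the left side is at most $\Delta(s)+2\|\Delta\|$. By symmetry in $V$ and $V'$,
$$
|F_x(V)-F_x(V')-\Delta(s)|\le5\|\Delta\|/H.
$$
Discounting adds $\|\Delta\|/H$, and minimizing over actions preserves the bound.

(3) Let $\Gamma=(V(g)-V(h))/H\ge1/4$. For the maximizer $P$ above, (6) gives $|HP(h)-\psi|\le0.03$. Including the other states and the atypical draws, we obtain
$$
|V(g)-F_x(V)-\psi\Gamma|\le0.03\Gamma+0.03.
$$
A row with $N\le n_0$ has $\psi\ge1.5$, and a row with $N\ge9n_0$ has $\psi\le1.1$. The value $F_x(V)$ of the second exceeds that of the first by at least $0.34\Gamma-0.06>0$. ∎

**Lemma 4.** *Let $V\in\mathcal R$, and let $x$ be a risky row of weight $n$ in a regular posterior. Then*
$$
F_{x+e_h}(V)\le F_x(V)-\frac H{6n}.
$$
*If $\varrho\le0.01$, then also $F_{x+e_g}(V)\le F_x(V)+5\Lambda/n$.*

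*Proof.* Use the coupling (3), and put $X=\sigma(V,p)$ and $X'=\sigma(V,p')$. Let $\mu$ be a function of $p'$ that attains the outer CVaR of $X'$. Then
$$
F_{x+e_j}(V)-F_x(V)\le\mathbb E[\mu(X'-X)].
$$
The ratio $B/p'(j)=Y/(G_j+Y)$ is $\mathrm{Beta}(1,x(j))$ and is independent of $p'$. Therefore
$$
\mathbb E[\mu B]=\frac{\mathbb E[\mu\,p'(j)]}{x(j)+1}.\tag{7}
$$

Let $j=h$ and let $p$ be typical. We apply (2) and (6) on three ranges.

- For $y<V(h)$, we have $\Phi(t_y)-\Phi(t_y')\le Bt_y/\alpha_1\le0.02B/H$.
- For $V(h)\le y<V(g)$, we have $t_y>1-\alpha_1$, so $\Phi(t'_y)-\Phi(t_y)\ge Bp(g)/\alpha_1\ge0.97B$.
- For $y\ge V(g)$, we have $t'_y\ge t_y$.

The middle range has length at least $H/4$, so $X'-X\le-BH/5$. Next, $x(h)/n\ge\varrho-b/2\ge99b$. Hence $x(h)\ge99$, and typical draws have $p'(h)\ge p(h)\ge0.99x(h)/n$. By (7), $\mathbb E[\mu B]\ge0.9/n$. The change in $F$ is thus at most $-0.18H/n+2Hn^{-3}\le-H/(6n)$.

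Now let $j=g$ and $\varrho\le0.01$, so that $\alpha_1\ge0.99$ and $x(g)\ge0.97n$. For typical $p$ and $y<V(g)$, we have $t_y-t'_y=Bt_y\le2.01\varrho B$. For other $y$, we have $t'_y\ge t_y$. Hence $X'-X\le3\Lambda B$. By (7), the change in $F$ is at most $3\Lambda/(0.97n)+Hn^{-3}\le5\Lambda/n$. ∎

### Proof of Proposition 1

Take the prior (P2) with $S=12$, $A=2$ and $n_0=n-1$, and observe one exit from $g$. For large $n$, both posteriors are regular. All actions at $g$ are optimal under the prior, so Lemma 4 gives
$$
\mathcal J_{w'}V_w^*(g)\le V_w^*(g)-\gamma H/(6n).
$$
By Lemma 3(2), $\|V^*_{w'}-V_w^*\|\ge\gamma H^2/(36n)\ge H^2/(40n)$. The depth is at least the weight of the exit, which is at least $\varrho n_0\ge\varrho n/2$. ∎

### Proof of Theorem 4

Let $L=\lfloor c_1\varrho n_0/\ln(SA)\rfloor$, where $c_1$ is a small absolute constant. We choose $c_0$ after $C_1$ and $c_1$. Since $\varrho n_0=\Lambda/(10^4\theta)$, condition (1) gives $n_0\ge\varrho n_0\ge L\ge2n_1$ and $2\theta\le0.03$.

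**Step 1: regularity.** By Hoeffding's inequality and a union bound, the following holds with probability at least $0.99$. For every risky row and every $N$, the number of loops among its first $N$ observations is within $(b/4)\max\{N,n_1\}$ of $\gamma\alpha_1N$. Each sweep observes every row. On this event, all posteriors from the end of sweep $n_1$ onward are therefore regular, including those in the middle of a stage. Under (P2), all posteriors are regular.

**Step 2: the length of the first $L$ sweeps.** A *cycle* runs from just after one departure through the next departure. We always condition on the past up to the choice of a departure action, before its landing state is drawn.

Every action has probability at least $1/(2A)$. A cycle therefore uses any given pair with conditional probability at least $1/(2Am)=1/(SA)$. A sweep contains more than $k$ full cycles with probability at most $SA\,e^{-k/(SA)}$, so it meets at most $C\,SA\ln(SA)$ cycles in expectation. For small $c_1$, Markov's inequality shows that, with probability at least $0.99$, the first $L$ sweeps end within $M=\lfloor SA\varrho n_0/8\rfloor$ cycles.

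A cycle has expected length at most $1/\varrho+4\le2H$. With probability at least $0.99$, these $M$ cycles thus end within $SAH^2/\theta$ observations.

By Chernoff bounds, two further statements hold for all risky states with probability at least $0.99$. Each has at most $A\varrho n_0/2$ landings in the first $M$ cycles. Each has more than $A\varrho n_0/2$ exits among its first $\lfloor An_0\rfloor$ visits. Consequently each risky state is visited at most $An_0$ times in the first $L$ sweeps.

**Step 3: successful trials.** There are $m(A-1)$ departure pairs, and each sweep uses all of them. Let $K=\lfloor m(A-1)/6\rfloor\ge SA/48$. Divide the first $3K$ departures of each sweep into consecutive triples, called *trials*. A trial *succeeds* if

- its second and third departures use unmarked pairs, and
- between these two departures there are at most $1/(100\varrho)$ loops, and the exit uses the currently greedy action.

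Throughout the trials, at least half of the departure pairs are unmarked. The next rest state is uniform, so the first action taken there is an unmarked departure with conditional probability at least
$$
\frac1m\cdot\frac{m(A-1)}2\cdot\frac1{2A}\ge\frac18.
$$
Whatever the landing state, the second condition has conditional probability at least $(1-e^{-0.01})/2$. The stay at the risky state marks no departure pair. Each trial therefore succeeds with conditional probability at least $(1-e^{-0.01})/128\ge10^{-5}$.

By binomial domination, with probability at least $0.99$ the sweeps $n_1+1,\dots,L$ contain at least $10^{-5}KL/4$ successes. This is at least $c_0SA\Lambda/(\theta\ln(SA))$.

**Step 4: each success gives an expensive stage.** Work on the events of Steps 1–3. Let $u$ be the stage containing the exit of a successful trial, made at $g$ with greedy action $a$. The second and third departures each end a stage. So $u\ge2$, and different trials give different stages. During stage $u$, the row $(g,a)$ receives at most $1/(100\varrho)$ loops, followed by one exit.

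Let $x$ and $x'$ be this row before and after the stage, and let $n$ be the weight of $x$. By Lemma 3(1), the last two iterates of stage $u-1$ lie in $\mathcal R$. Under (P2), Step 2 shows that some action at $g$ has at most $n_0$ observations, so Lemma 3(3) gives $n\le11n_0$. Under (P1), Step 2 gives this bound directly.

Put $U=V_{(u-1)}$. Applying Lemma 4 to each observation in turn yields
$$
F_{x'}(U)-F_x(U)\le\frac1{100\varrho}\cdot\frac{5\Lambda}n-\frac{H}{6.06\,n}\le-\frac H{10n}.
$$
(If $\varrho>0.01$, there are no loops.) The action $a$ was greedy for an iterate within $\theta$ of $U$, so $1+\gamma F_x(U)\le U(g)+\theta$. Hence
$$
\|\mathcal J_{w_u}U-U\|\ge\frac{\gamma H}{110\,n_0}-\theta\ge80\theta.
$$

By Lemma 3(2), $\|U-V^*_{w_u}\|\ge13\theta H$. Since $\|U-V^*_{w_{u-1}}\|\le\theta H$, the fixed point moves by at least $12\theta H$. The same lemma gives
$$
\|\mathcal J_{w_u}V-\mathcal J_{w_u}V'\|\ge(1-6/H)\|V-V'\|\ge e^{-6.2/H}\|V-V'\|\qquad(V,V'\in\mathcal R).\tag{8}
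$$
All iterates stay in $\mathcal R$, so $k_u-1\ge(H/6.2)\ln80\ge H/2$. This proves property 1.

Any table within $2\theta H$ of $V^*_{w_{u-1}}$ lies in $\mathcal R$ and is at least $10\theta H$ from $V^*_{w_u}$. By (8), bringing it within $2\theta H$ takes at least $(H/6.2)\ln5\ge H/4$ iterations. This proves property 2.

**Step 5: termination.** Under (P2), Step 4 applies in every one of the first $L$ sweeps. The probability that one of these sweeps has no success is at most $L\exp(-10^{-5}K)$. This is at most $0.01$ when $SA\ge C_0\ln(\Lambda/\theta)$. Otherwise each of them has an active stage, and the termination rule does not fire. The failure probabilities in Steps 1–5 sum to less than $0.1$. ∎
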